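# Power spectra of principal components in random linear systems near instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the leading principal components of a randomly coupled linear system fluctuate in time. The coupling matrix has independent centered real Gaussian entries of variance $1/N$. The excess damping satisfies $\delta\to0$ and $\delta\ge N^{-1/2+\varepsilon}$. Among the first $RN\delta^{3/2}$ components, with $R$ fixed, all but a vanishing fraction have an explicit limiting power spectrum on the time scale $\delta^{-1/2}$. For a component of variance $x\delta^{-2}$ it is proportional to $(2/x-(2+\omega^2)^2)_+^{1/2}$, so the limit is band-limited. After averaging over ranks, the same law holds for bounded iid entries. It identifies the arcsine factor in Feng's critical covariance law as a function of frequency. The proof for individual components combines the joint density of the covariance and the stationary circulation, the Gaussian (B)-inequality, and a Pfaffian estimate for the real Ginibre ensemble.

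*MSC.* Primary 60B20; secondary 60G10.
*Keywords.* Random matrices, principal components, power spectrum, critical damping, quantum ergodicity.

## 1. Introduction

Principal component analysis turns a stationary signal into a list of variances and a list of scalar time series. For a random network close to instability, Feng [10] determined the variances. We ask what the time series look like. The system is
$$
\mathrm dY_t=AY_t\,\mathrm dt+\mathrm dW_t,\qquad A=X-aI,\qquad a=1+\delta,\tag{1.1}
$$
where $W$ is a standard Brownian motion in $\mathbb R^N$, independent of $X$. When $A$ is stable, the stationary covariance $Q$ solves $AQ+QA^{\mathsf T}=-I$.

If the coupling is symmetric, a principal component of variance $\lambda$ is an Ornstein–Uhlenbeck process with correlation time $2\lambda$. With independent couplings the drift carries each principal direction into others, and the behavior is quite different. We show that, for Gaussian couplings, a typical leading component has a damped, oscillating autocorrelation and a sharp limiting cutoff frequency. Its variance is of order $\delta^{-2}$, while its correlation time is only of order $\delta^{-1/2}$.

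Let $X=N^{-1/2}(\xi_{ij})$, where the $\xi_{ij}$ are independent copies of a fixed centered real variable $\xi$ of variance one. We consider two cases: $\xi$ is Gaussian, or $\xi$ is bounded. Throughout, $\delta=\delta_N$ is deterministic and, for some fixed $\varepsilon>0$,
$$
\delta\to0,\qquad \delta\ge N^{-1/2+\varepsilon}.\tag{1.2}
$$
Put $m=N\delta^{3/2}$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $Q$, with orthonormal eigenvectors $v_k$. In the stationary state, the $k$th normalized principal component and its autocorrelation are
$$
Z_k(t)=\lambda_k^{-1/2}v_k^{\mathsf T}Y_t,\qquad
\phi_k(t)=\mathbb E[Z_k(t)Z_k(0)\mid X]=v_k^{\mathsf T}e^{|t|A}v_k .
$$
The drift is stable with probability tending to one. On the remaining samples set $\lambda_k=0$, $Z_k=0$ and $\phi_k=1$.

The limit is described by one density in variance and frequency:
$$
\varrho(x,\omega)=\frac1{2\pi^2}\Big(\frac2x-(2+\omega^2)^2\Big)_+^{1/2},\qquad x>0,\ \omega\in\mathbb R.\tag{1.3}
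$$
Its marginal $\rho(x)=\int\varrho(x,\omega)\,\mathrm d\omega$ is the density of the beta-product measure of [10]. Write $H(x)=\int_x^\infty\rho(y)\,\mathrm dy/y$ and $x_r=H^{-1}(r)\in(0,1/2)$. For bounded entries, [10] proves that $\delta^2\lambda_k\to x_r$ when $k/m\to r$. Define
$$
f_r(\omega)=\frac{\varrho(x_r,\omega)}{\rho(x_r)},\qquad
\Phi_r(s)=\int e^{is\omega}f_r(\omega)\,\mathrm d\omega .
$$

**Theorem 1.1.** *Assume (1.2) and let $\xi$ be Gaussian. For all fixed $R,S>0$,*
$$
\frac1m\sum_{k\le Rm}\ \sup_{|s|\le S}\big|\phi_k(s\delta^{-1/2})-\Phi_{k/m}(s)\big|\xrightarrow{\mathbb P}0 .
$$

The absolute value is inside the sum. The theorem therefore describes single components of a single realization, apart from a vanishing fraction of ranks. It makes no assertion about one prescribed rank, such as $k=1$.

The limiting power spectrum factors as
$$
f_r(\omega)\propto\sqrt{(\omega_r^2-\omega^2)_+\,(4+\omega_r^2+\omega^2)},\qquad \omega_r^2=\sqrt{2/x_r}-2 .
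$$
Because of its square-root edges, $\Phi_r(s)$ oscillates at frequency $\omega_r$ with an envelope of order $s^{-3/2}$. The endpoint asymptotics of $H$ in [10, Corollary 2.2] give
$$
\omega_r\sim(4\pi r)^{1/4}\quad(r\downarrow0),\qquad
\omega_r\sim2^{1/4}(r/c_0)^{1/3}\quad(r\to\infty),
$$
where $c_0=2^{9/4}/(9\sqrt\pi\,\Gamma(3/4)^2)$. In the variable $y=\omega/\omega_r$, the shape tends to $\sqrt{1-y^2}$ in the first limit and to $\sqrt{1-y^4}$ in the second. Along the tail of the limiting profile, the variance decays as $r^{-4/3}$ and the correlation time as $r^{-1/3}$.

Theorem 1.1 follows from two results. The first, which is the main step, says that components of nearby rank have nearly equal autocorrelations.

**Theorem 1.2.** *Assume (1.2) and let $\xi$ be Gaussian. Fix $R,s>0$ and put $t=s\delta^{-1/2}$. With probability tending to one, simultaneously for all integers $1\le d\le m$,*
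$$
\frac1m\sum_{k\le Rm}\big(\phi_{k+d}(t)-\phi_k(t)\big)^2\le C_Rs^2\Big(\frac dm+\frac1{N\delta^2}\Big).
$$

The second identifies averages over ranks.

**Theorem 1.3.** *Assume (1.2) and let $\xi$ be Gaussian or bounded. For every $s\in\mathbb R$ and every bounded, almost everywhere continuous function $\psi$,*
$$
\frac1m\sum_k\delta^2\lambda_k\,\psi(\delta^2\lambda_k)\,\phi_k(s\delta^{-1/2})
\xrightarrow{\mathbb P}\iint\psi(x)e^{is\omega}\varrho(x,\omega)\,\mathrm dx\,\mathrm d\omega.\tag{1.4}
$$
*In particular, $m^{-1}\sum_{k\le Rm}\phi_k(s\delta^{-1/2})\to\int_0^R\Phi_r(s)\,\mathrm dr$ in probability for each $R>0$.*

This gives a meaning to an identity found by comparing moments in [10, Proposition 2.9]. There the continuous-time critical variable is written as the discrete-time variable times the square of an independent arcsine variable. The substitution $y=(2+\omega^2)^2x$ gives
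$$
\varrho(x,\omega)\,\mathrm dx\,\mathrm d\omega=\frac1\pi\sqrt{\frac{2-y}y}\,\mathrm dy\cdot\frac{\mathrm d\omega}{2\pi(2+\omega^2)},\qquad0<y<2.\tag{1.5}
$$
After normalization, $y$ has the discrete-time law of [22], $\omega/\sqrt2$ is an independent standard Cauchy variable, and $x=\frac y4(1+\omega^2/2)^{-2}$. The arcsine variable is thus $(1+\omega^2/2)^{-1}$. To leading order, it is the ratio of $\delta$ to the distance from $a+i\omega\sqrt\delta$ to the unit circle.

**Corollary 1.4.** *Assume (1.2) and let $\xi$ be Gaussian. Fix $R$ and $l$. Let $r_1,\dots,r_l$ be independent, uniform on $(0,R)$ and independent of the system, and put $k_i=\lceil r_im\rceil$.*

1. *The processes $s\mapsto Z_{k_i}(s\delta^{-1/2})$ converge jointly in finite-dimensional distributions. Given the $r_i$, the limits are independent centered stationary Gaussian processes with spectral densities $f_{r_i}$.*
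2. *If $t_N\ge0$ and $\delta t_N\to0$, then $\operatorname{Var}(Z_{k_i}(t_N)\mid X,Y_0,k_i)\to0$ in probability.*

A typical component thus loses correlation with its own past in time $\delta^{-1/2}$, although the full state predicts it at all times $o(\delta^{-1})$.

### 1.1. Previous work

Feng [10] proves the covariance eigenvalue law in the window (1.2). Zavatone-Veth [22] treats the discrete-time spectrum. Neither paper describes eigenvectors. Theorem 1.3 is obtained by adding a time lag to the moment calculation of [10], and it relies on the estimates proved there. Theorems 1.1 and 1.2 require a different method, since fixed-order moments do not separate neighboring eigenvectors.

Traced response and correlation functions are computed in [4, 9, 17], and their relation to irreversibility is studied in [12]. Hu and Sompolinsky [15] find the eigenvalues of the spectral density matrix at a fixed frequency. Clark, Abbott and Litwin-Kumar [6] find two distinct time scales in the cross covariances of chaotic nonlinear networks. They also measure the time scales of principal components in simulations. We know of no earlier limit law for the autocorrelation of individual principal components of (1.1).

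Theorem 1.1 has the form of a quantum ergodicity statement. In eigenstate thermalization for Wigner matrices [5], the observable is deterministic. Here the observable $e^{tA}$ and the eigenbasis come from the same matrix.

The splitting of a linear drift into dissipation and circulation is classical; see [13]. In these coordinates our density resembles Hoppe's commutator model, studied in [14], where eigenvalue gaps of one matrix set the variances of another. Convexity in ordered eigenvalues is a standard tool for log-gases [3]. Here it comes from the (B)-inequality of Cordero-Erausquin, Fradelizi and Maurey [7]. The partition function in Appendix A is a real-matrix analogue of the plasma near a conducting wall solved by Forrester [11].

### 1.2. The argument

Section 2 proves Theorem 1.3. Section 3 writes the whitened drift as $K-\frac12\operatorname{diag}(1/\lambda_k)$, with $K$ skew-symmetric, and computes the joint density of the $\lambda_k$ and $K$. Removing one factor from this density gives a reference law under which $K$ is conditionally log-concave. Appendix A shows that, on an event of high probability, the change of law costs at most $e^m$.

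Section 4 compares ranks $k$ and $k+d$. We move $d$ eigenvalues far above the others, which shifts the ranks of the eigenvalues they pass by $d$. On the logarithmic scale no distance between eigenvalues decreases. The (B)-inequality then compares the two configurations with an intermediate one, where concentration applies. Section 5 combines this estimate with Theorem 1.3.

Constants $C,c>0$ do not depend on $N$, and inequalities are asserted for large $N$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms.

## 2. The lagged covariance

In this section $\xi$ is Gaussian or bounded. Put $\tau_N=N^{-1}\operatorname{Tr}$ and
$$
Q_T=\int_0^Te^{tA}e^{tA^{\mathsf T}}\mathrm dt,\qquad \widehat Q=\delta^2Q,\qquad\widehat Q_T=\delta^2Q_T .
$$

### 2.1. Estimates taken from [10]

Fix $p\ge1$. For $\alpha,\beta\in\mathbb N_0^p$ let $w_{\alpha\beta}=\prod_{i=1}^pX^{\alpha_i}(X^{\mathsf T})^{\beta_i}$. Let $P_p(\alpha,\beta)$ be the trace of the same word in a standard circular element.

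**(I) Planar words** [10, Propositions 2.5 and 2.6]. The number $P_p$ vanishes unless $\sum\alpha_i=\sum\beta_i$, and $0\le P_p\le C(1+\sum\beta_i)^{p-1}$. If the totals agree and $\delta\alpha,\delta\beta\to u$, then $\delta^{p-1}P_p\to F_p(u)$. Here $F_p\ge0$ is homogeneous of degree $p-1$. With $U=\sum u_i$,
$$
\int_{\mathbb R_+^p}e^{-U}F_p(u)\,\mathrm du=2^{1-p}\operatorname{Cat}_{p-1}=\frac1\pi\int_0^2y^{p-1}\sqrt{\frac{2-y}y}\,\mathrm dy.\tag{2.1}
$$

**(II) Growing words.** If all block lengths are at most $\ell$, where $1\le\ell^2\le cN$, then
$$
|\mathbb E\tau_Nw_{\alpha\beta}-P_p(\alpha,\beta)|\le\frac CN\big(\ell^{p+1}\mathbf 1_{\mathcal B}+\ell^p\big),\qquad
|\operatorname{Cov}(\tau_Nw_{\alpha\beta},\tau_Nw_{\alpha'\beta'})|\le\frac{C\ell^{2p+1}}{N^2}.
$$
Here $\mathcal B$ means that some signed sum of all $2p$ block lengths is zero. For Gaussian entries these bounds are in the proof of [10, Proposition A.3]. For bounded entries they are in the proofs of [10, Theorem 3.4 and Proposition 4.1]. If the lengths are independent Poisson variables of total mean $\mu$, then $\mathbb P(\mathcal B)\le C(1+\mu)^{-1/2}$ [10, Lemma A.2].

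**(III) Energy** [10, Proposition 5.1 and its proof]. There are events $\mathcal A_N$, of probability tending to one, on which $\|X\|\le C$, the matrix $X-(1+\delta/2)I$ is stable, and
$$
\operatorname{Tr}(\widehat Q-\widehat Q_{L/\delta})\le Cme^{-L}\qquad\text{for all }L\ge0.\tag{2.2}
$$
That proposition is stated for bounded entries. Its proof uses boundedness only for the moment hypotheses of [1] and for the bound $\mathbb Ee^{\theta v^{\mathsf T}Xv'}\le e^{C\theta^2/N}$ on unit vectors. Both hold for Gaussian entries.

### 2.2. Moments with a lag

**Lemma 2.1.** *Fix $p\ge1$, $L>0$ and $s\ge0$. Put $T=L/\delta$ and $t=s\delta^{-1/2}$. Then*
$$
\frac1m\operatorname{Tr}\big[e^{tA}\widehat Q_T^{\,p}\big]\xrightarrow{\mathbb P}
D_p(L,s):=\int_{[0,L]^p}F_p(u)\int_{\mathbb R}e^{is\omega-(2+\omega^2)U}\frac{\mathrm d\omega}{2\pi}\,\mathrm du .
$$
*As $L\to\infty$, $D_p(L,s)\to\iint x^{p-1}e^{is\omega}\varrho(x,\omega)\,\mathrm dx\,\mathrm d\omega$.*

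*Proof.* Expanding the exponentials, the left side equals
$$
\delta^{p-3/2}\int_{[0,L]^p}e^{-\delta t-2U}\,\mathbb E_{\alpha,\beta}[\tau_Nw_{\alpha\beta}]\,\mathrm du.\tag{2.3}
$$
The $\alpha_i,\beta_i$ are independent Poisson variables of mean $u_i/\delta$, except that $\alpha_1$ has mean $u_1/\delta+t$.

Restrict all lengths to be at most $\ell=\lceil C'T\rceil$, with $C'$ large. On $\{\|X\|\le C\}$ the Taylor remainder changes (2.3) by $O(e^{-T})$, and the same holds for the circular element. By (II), the truncated expression has variance $O(N^{-2}\delta^{-4})$. Its mean is within $O(N^{-1}\delta^{-2})$ of its circular counterpart. We may therefore replace $\tau_Nw_{\alpha\beta}$ by $P_p(\alpha,\beta)$ in (2.3).

Fix $u$ with positive coordinates. Fourier inversion, followed by $\theta=\sqrt\delta\,\omega$ and dominated convergence, gives
$$
\delta^{-1/2}\,\mathbb P\Big(\sum\alpha_i=\sum\beta_i\Big)
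=\delta^{-1/2}\int_{-\pi}^\pi e^{2U(\cos\theta-1)/\delta+t(e^{i\theta}-1)}\frac{\mathrm d\theta}{2\pi}
\longrightarrow\int e^{is\omega-U\omega^2}\frac{\mathrm d\omega}{2\pi}.
$$
Every length is within $\delta^{-3/4}$ of $u_i/\delta$, outside an event of probability $O(e^{-c/\sqrt\delta})$. That event is negligible by the polynomial bound in (I). Hence (I) gives the asserted limit of the integrand.

Since $\sup_j\mathbb P(\sum\alpha_i=j)\le C(1+U/\delta)^{-1/2}$, we also have $\delta^{p-3/2}\mathbb EP_p\le C(\delta+U)^{p-3/2}$. Dominated convergence proves the first claim. Finally, by homogeneity, the integral of $e^{-(2+\omega^2)U}F_p$ over the orthant is $(2+\omega^2)^{1-2p}$ times (2.1). The second claim follows from (1.5). ∎

At $s=0$ these are the moments computed in [10], which identifies $\rho$ as stated in the introduction. By [10, Lemma 2.10], the numbers $D_{k+1}(L,0)$, $k\ge0$, are the moments of a measure $\nu_L$ on $[0,3]$ of mass at most one.

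### 2.3. Removing the time cutoff

*Proof of Theorem 1.3.* By evenness we may take $s\ge0$. The left side of (1.4) is $I_N(\psi)=m^{-1}\operatorname{Tr}[e^{tA}\widehat Q\psi(\widehat Q)]$. Define $I_{N,L}(\psi)$ in the same way with $\widehat Q_T$. The matrix $e^{tA}$ may have a large norm, but for $t\le T$,
$$
e^{tA}(Q-Q_T)e^{tA^{\mathsf T}}\le Q-Q_T,\qquad e^{tA}Q_Te^{tA^{\mathsf T}}\le Q_{2T}.
$$
Split $Q-Q_T$ and $Q_T$ into square roots and apply Hölder's inequality for Schatten norms. For every real function $g$ this gives
$$
\begin{gathered}
\|e^{tA}(\widehat Q-\widehat Q_T)\|_1\le\operatorname{Tr}(\widehat Q-\widehat Q_T),\qquad
\|e^{tA}\widehat Q_T\|_2\le\|\widehat Q_{2T}\|_2,\\
|I_{N,L}(g)|^2\le m^{-2}\operatorname{Tr}\widehat Q_{2T}\,\operatorname{Tr}\big[\widehat Q_Tg(\widehat Q_T)^2\big].
\end{gathered}\tag{2.4}
$$

First let $\psi\in C_c^\infty(\mathbb R)$ be real. Fourier inversion and Duhamel's formula give $\|\psi(\widehat Q)-\psi(\widehat Q_T)\|_1\le C_\psi\|\widehat Q-\widehat Q_T\|_1$. As $\psi$ is bounded, (2.2) yields $\|\psi(\widehat Q)-\psi(\widehat Q_T)\|_2^2\le C_\psi me^{-L}$. By Lemma 2.1, $\|\widehat Q_{2T}\|_2^2\le m$ with probability tending to one. The first line of (2.4) then gives
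$$
|I_N(\psi)-I_{N,L}(\psi)|\le C_\psi e^{-L/2}.
$$

Choose a polynomial $q$ with $|\psi-q|\le\eta$ on $[0,3]$. The weighted spectral measure of $\widehat Q_T$ converges to $\nu_L$ in probability, together with all its moments. The second line of (2.4) therefore gives $|I_{N,L}(\psi-q)|\le2\eta$ with probability tending to one. Lemma 2.1 evaluates the limit of $I_{N,L}(q)$. Letting $N\to\infty$, then $L\to\infty$, then $\eta\to0$ proves (1.4) for this $\psi$.

Lemma 2.1 and (2.2) also give (1.4) for $\psi=1$ and $s=0$. Thus the measures with mass $\delta^2\lambda_k/m$ at $\delta^2\lambda_k$ converge weakly in probability to $\rho(x)\,\mathrm dx$. Since $|\phi_k|\le1$, approximation extends (1.4) to all bounded, almost everywhere continuous $\psi$.

Now take $\psi(x)=x^{-1}\mathbf 1_{\{x>x_R\}}$. The case $s=0$ gives
$$
m^{-1}\#\{k:\delta^2\lambda_k>x_R\}\xrightarrow{\mathbb P}R.\tag{2.5}
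$$
For general $s$, (2.5) and the substitution $r=H(x)$ give the last assertion. ∎

## 3. Covariance and circulation

From now on $\xi$ is Gaussian. For stable $A$, the Lyapunov equation says that $L=AQ+\frac12I$ is skew-symmetric. Write $Q=O\Lambda O^{\mathsf T}$ with $\Lambda=\operatorname{diag}(\lambda_k)$, choosing the signs of the eigenvectors independently and uniformly. Put
$$
\gamma_k=1/\lambda_k,\qquad u_k=\log\gamma_k,\qquad K=\Lambda^{-1/2}O^{\mathsf T}LO\Lambda^{-1/2}.
$$
The process $(Z_k)_k$ has drift matrix
$$
B=\Lambda^{-1/2}O^{\mathsf T}AO\Lambda^{1/2}=K-\tfrac12\operatorname{diag}(\gamma).\tag{3.1}
$$
For $t\ge0$ the matrix $e^{tB}$ is a contraction, and $\phi_k(t)=(e^{tB})_{kk}$. We give skew-symmetric matrices the norm $|K|^2=\sum_{j<k}K_{jk}^2$.

**Lemma 3.1.** *Let $z_i$ be the eigenvalues of $X$, and put $J=\prod_{i\le j}(2a-z_i-z_j)$. On the stable event, the density of $(u,K)$ on $\{u_1<\dots<u_N\}$ is proportional to*
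$$
J\,\prod_{j<k}\sinh\frac{u_k-u_j}2\,
\exp\Big\{-\frac N2\sum_j\Big(a-\frac{\gamma_j}2\Big)^2-N\sum_{j<k}K_{jk}^2\cosh(u_k-u_j)\Big\}.
$$

*Proof.* The map $(Q,L)\mapsto A=(L-\frac12I)Q^{-1}$ is a bijection from pairs with $Q>0$ and $L$ skew-symmetric onto the stable matrices. Its differential is $\mathrm dA=(\mathrm dL-A\,\mathrm dQ)Q^{-1}$. The symmetric part of the first factor is $-\frac12(A\,\mathrm dQ+\mathrm dQ\,A^{\mathsf T})$, which does not involve $\mathrm dL$. As a map on symmetric matrices it has determinant proportional to $J$. The Jacobian is therefore proportional to $J(\det Q)^{-N}$.

Up to constants and Haar measure for $O$, diagonalizing $Q$ contributes
$$
\prod_{j<k}|\lambda_j-\lambda_k|\,\mathrm d\lambda\ \propto\ (\det Q)^{(N+1)/2}\prod_{j<k}\sinh\frac{u_k-u_j}2\,\mathrm du .
$$
Passing from $L$ to $K$ contributes $(\det Q)^{(N-1)/2}$, so the powers of $\det Q$ cancel. Finally, $O^{\mathsf T}XO$ has diagonal entries $a-\gamma_j/2$ and off-diagonal entries $K_{jk}\sqrt{\lambda_j/\lambda_k}$. Insert these in $\exp(-\frac N2\operatorname{Tr}XX^{\mathsf T})$. ∎

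To factor $J$, put $h=1-z/(2a)$ and $\zeta=z/(2a-z)$. Then $1+\zeta=1/h$ and
$$
z'-z=2ahh'(\zeta'-\zeta),\qquad 2a-z-z'=2ahh'(1-\zeta\zeta').\tag{3.2}
$$
In particular, $|\zeta|<1$ exactly when $\Re z<a$. Let $n$ be the even integer in $\{N,N+1\}$. Since $\prod h_i=(2a)^{-N}\det(aI-B)$, we obtain
$$
J=\text{const}\cdot\det(aI-B)^n\,\mathcal D,\qquad
\mathcal D=\mathcal D_0\prod_i(1+\zeta_i)^{n-N},\qquad
\mathcal D_0=\prod_i(1-\zeta_i)\prod_{i<j}(1-\zeta_i\zeta_j).\tag{3.3}
$$

The *reference law* $\Pi$ is obtained by deleting $\mathcal D$ from the density, restricting to
$$
\mathcal U=\{-6\log N\le u_1<\dots<u_N\},
$$
and normalizing. To describe it, let $\mathsf P_u$ be the law of a skew-symmetric matrix whose entries $K_{jk}$, $j<k$, are independent centered Gaussians with
$$
\operatorname{Var}K_{jk}=\Big(4N\sinh^2\frac{u_k-u_j}2\Big)^{-1}.\tag{3.4}
$$
For $\gamma\in[0,\infty)^N$ and $B=K-\frac12\operatorname{diag}(\gamma)$, set
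$$
V_\gamma(K)=N|K|^2-n\log\det(aI-B)+\frac N2\sum_j\Big(a-\frac{\gamma_j}2\Big)^2 .
$$
Since $\cosh x=1+2\sinh^2(x/2)$, the product of hyperbolic sines in Lemma 3.1 is, up to a constant, the normalization of $\mathsf P_u$. Hence
$$
\Pi(\mathrm du,\mathrm dK)\ \propto\ \mathbf 1_{\mathcal U}(u)\,e^{-V_{e^u}(K)}\,\mathsf P_u(\mathrm dK)\,\mathrm du.\tag{3.5}
$$

**Proposition 3.2.** *The measure in (3.5) is finite. For every measurable $F\ge0$,*
$$
\mathbb E[F(u,K);\mathcal A_N]\le e^m\,\Pi(F).
$$

*Proof.* Let $\mathcal S$ be the event that $A$ is stable and $\lambda_1\le N^6$. By (2.2) with $L=0$, we have $\lambda_1\le N^2$ on $\mathcal A_N$, so $\mathcal A_N\subset\mathcal S$. On $\mathcal S$, (3.1) gives $\Re z_i\le a-N^{-7}$. Proposition A.1 and (1.2) therefore give
$$
\mathbb E[\mathcal D^{-1};\mathcal S]\le\exp(C\delta^{-1/2}\log^2N+N\delta^2)=e^{o(m)}.
$$
By definition, $\Pi(F)=\mathbb E[F\mathcal D^{-1};\mathcal S]/\mathbb E[\mathcal D^{-1};\mathcal S]$. It now suffices to show that $\mathcal D\le N$ on $\mathcal A_N$.

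The power sums $s_k=\sum_i\zeta_i^k$ are real. Expanding the logarithms in (3.3) gives
$$
\log\mathcal D=-\sum_{k\ge1}\frac1k\Big(\frac{s_k^2}2+\epsilon_ks_k\Big)\le\sum_{k\ge1}\frac1k\min\Big(\frac12,|s_k|\Big),
$$
where $\epsilon_k=1$ if $k+N$ is odd and $\epsilon_k=0$ otherwise. On $\mathcal A_N$, (3.2) with $z'=\bar z$ gives $|\zeta_i|\le1-c\delta$. The terms with $k>N$ thus sum to $o(1)$, and the others to at most $\frac12(1+\log N)$. ∎

## 4. Comparing nearby ranks

### 4.1. Convexity

We use the (B)-inequality of [7] in the following form.

**Lemma 4.1.** *Let $V$ be a smooth even convex function on $\mathbb R^l$, and let $g$ be a standard Gaussian vector. Then*
$$
\Psi(\vartheta)=\log\mathbb E\exp\{-V(e^{\vartheta_1}g_1,\dots,e^{\vartheta_l}g_l)\}
$$
*is concave, and is nonincreasing in each coordinate.*

*Proof.* Let $\mu$ be the law of $g$ tilted by the integrand. It is even, and its potential has Hessian at least $I$. Such a measure satisfies $\operatorname{Var}_\mu f\le\int|\nabla f|^2\mathrm d\mu$. By [7, Lemma 2], the constant improves to $\frac12$ when $\int\nabla f\,\mathrm d\mu=0$. Differentiate after substituting $y_i=e^{\vartheta_i}g_i$. This gives $\partial_i\Psi=\mathbb E_\mu g_i^2-1\le0$ and
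$$
b^{\mathsf T}\nabla^2\Psi\,b=\operatorname{Var}_\mu\Big(\sum b_ig_i^2\Big)-2\,\mathbb E_\mu\sum b_i^2g_i^2\le0.\qquad∎
$$

Fix $M\le N$ and $t\ge1$, and put
$$
\kappa=\frac{N\delta}{8t^2},\qquad G=G(\gamma,K)=\big((e^{tB})_{kk}\big)_{k\le M}\in[-1,1]^M.
$$
We now treat $u$ and $\gamma$ as separate parameters. Let $u$ have distinct coordinates, let $\gamma\in[0,1]^M\times[0,\infty)^{N-M}$, and let $w\in[-1,1]^M$. Define
$$
\mathsf Z(u,\gamma)=\int e^{-V_\gamma}\,\mathrm d\mathsf P_u,\qquad
\mathsf Z(u,\gamma;w)=\int e^{-V_\gamma+\kappa|G-w|^2}\,\mathrm d\mathsf P_u .
$$
Both are unchanged when the first $M$ coordinates of all arguments are permuted together.

**Lemma 4.2.**

1. *The function $u\mapsto\log\mathsf Z(u,\gamma;w)$ is concave on $\{u_1<\dots<u_N\}$.*
2. *If $|\hat u_j-\hat u_k|\ge|u_j-u_k|$ for all $j,k$, then $\mathsf Z(\hat u,\gamma;w)\ge\mathsf Z(u,\gamma;w)$.*
3. *As functions of $(\gamma_1,\dots,\gamma_M)$ with the $\ell^1$ norm, $\log\mathsf Z(u,\gamma)$ is $2N$-Lipschitz and $\log\mathsf Z(u,\gamma;w)$ is $3N$-Lipschitz.*
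4. *For all $u,\gamma$ there is a $w$ with $\mathsf Z(u,\gamma;w)\le2^M\mathsf Z(u,\gamma)$.*

*Proof.* Since $B+B^{\mathsf T}\le0$, the matrix $\mathsf R=(aI-B)^{-1}$ has norm at most $1/a$. For a skew-symmetric direction $E$, we have $\|E\|_2^2=2|E|^2$ and
$$
\partial_E^2V_\gamma=2N|E|^2+n\operatorname{Tr}(\mathsf RE\mathsf RE)\ge2\Big(N-\frac n{a^2}\Big)|E|^2\ge2N\delta|E|^2.\tag{4.1}
$$
Duhamel's formula and contractivity give
$$
|\partial_EG|\le\|\partial_Ee^{tB}\|_2\le\sqrt2\,t|E|,\qquad
\sum_k|\partial_E^2G_k|\le\|\partial_E^2e^{tB}\|_1\le2t^2|E|^2.\tag{4.2}
$$
Hence $\partial_E^2(\kappa|G-w|^2)\le12\kappa t^2|E|^2=\frac32N\delta|E|^2$, and $V_\gamma-\kappa|G-w|^2$ is convex in $K$. It is also even, because $K\mapsto-K$ transposes $B$.

By (3.4), the logarithm of the standard deviation of $K_{jk}$ is a convex, decreasing function of $|u_k-u_j|$. Lemma 4.1 now gives (1) and (2).

For (3), note that $|\partial_{\gamma_j}V_\gamma|=\frac12|n\mathsf R_{jj}+N(a-\gamma_j/2)|\le2N$. Duhamel's formula also gives $\sum_k|\partial_{\gamma_j}G_k|\le t/2$. The derivative of $\kappa|G-w|^2$ is therefore at most $2\kappa t\le N$ in absolute value.

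For (4), let $\mu$ be the probability measure proportional to $e^{-V_\gamma}\mathsf P_u$, and take $w=\mathbb E_\mu G$. If a potential has Hessian at least $\alpha I$, every centered $\ell$-Lipschitz function $f$ satisfies $\mathbb Ee^f\le e^{\ell^2/(2\alpha)}$, by the Bakry–Émery criterion and Herbst's argument [2]. Thus (4.1) and (4.2) give
$$
\mathbb E_\mu e^{\theta\cdot(G-w)}\le e^{t^2|\theta|^2/(2N\delta)}.
$$
Average over $\theta=\sqrt{2\kappa}\,g$, with $g$ standard Gaussian in $\mathbb R^M$. The result is $\mathbb E_\mu e^{\kappa|G-w|^2}\le(4/3)^{M/2}$. ∎

### 4.2. Shifting the ranks

**Proposition 4.3.** *For all large $N$, all integers $1\le d<M\le N$ and all $t\ge1$,*
$$
\mathbb E\Big[\exp\Big\{\frac{N\delta}{36t^2}\sum_{k\le M-d}\big(\phi_{k+d}(t)-\phi_k(t)\big)^2-\frac{4Nd}{\lambda_M}\Big\};\ \mathcal A_N,\ \lambda_M\ge1\Big]\le6^Me^m .
$$

*Proof.* On the indicated event, $u$ belongs to
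$$
\mathcal G=\{u\in\mathcal U:\ u_1\ge-2\log N,\ u_M\le0\}.
$$
Fix $u\in\mathcal G$ and put $\gamma=e^u$.

*The shifted configuration.* Obtain $\hat u$ from $u$ by subtracting $4\log N$ from the coordinates $M-d+1,\dots,M$. Since $u_M-u_1\le2\log N$, no distance between two coordinates decreases.

Let $\sigma$ be the permutation that acts by $k\mapsto k+d\pmod M$ on $\{1,\dots,M\}$ and fixes the other indices. The increasing rearrangement $u'$ of $\hat u$ satisfies $u'\circ\sigma=\hat u$. Set
$$
\bar u=\tfrac23u+\tfrac13u'\in\mathcal U .
$$
Coordinatewise, $u'\le\bar u\le u$. Comparing sums, and telescoping for the second inequality, gives
$$
\|\gamma-e^{\bar u}\|_{\ell^1}\le\sum_k(e^{u_k}-e^{\hat u_k})\le d\gamma_M,\qquad
\|\gamma-\gamma\circ\sigma\|_{\ell^1}\le2d\gamma_M.\tag{4.3}
$$

*The comparison at fixed $u$.* Choose $w$ by Lemma 4.2(4) for the pair $(\bar u,\gamma)$. Permutation invariance, followed by parts (2) and (3) and by (4.3), gives
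$$
\mathsf Z(u',\gamma;w)=\mathsf Z(\hat u,\gamma\circ\sigma;w\circ\sigma)\ge\mathsf Z(u,\gamma\circ\sigma;w\circ\sigma)\ge e^{-6Nd\gamma_M}\mathsf Z(u,\gamma;w\circ\sigma).\tag{4.4}
$$
The inequality $\frac29(x-y)^2\le\frac23x^2+\frac13y^2$ implies
$$
\tfrac29|G\circ\sigma-G|^2\le\tfrac23|G-w|^2+\tfrac13|G-w\circ\sigma|^2 .
$$
Now apply, in order, Hölder's inequality, (4.4), concavity, and parts (4) and (3):
$$
\begin{aligned}
\int e^{-V_\gamma+\frac{2\kappa}9|G\circ\sigma-G|^2}\mathrm d\mathsf P_u
&\le\mathsf Z(u,\gamma;w)^{2/3}\,\mathsf Z(u,\gamma;w\circ\sigma)^{1/3}\\
&\le e^{2Nd\gamma_M}\,\mathsf Z(u,\gamma;w)^{2/3}\,\mathsf Z(u',\gamma;w)^{1/3}\\
&\le e^{2Nd\gamma_M}\,\mathsf Z(\bar u,\gamma;w)\\
&\le2^Me^{4Nd\gamma_M}\,\mathsf Z(\bar u,e^{\bar u}).
\end{aligned}
$$

*Integration over $u$.* The map $u\mapsto\bar u$ is affine. On the first $M$ coordinates its linear part is $\frac23I$ plus one third of a permutation matrix, and on the others it is the identity. It is therefore injective, with Jacobian at least $3^{-M}$. This is the reason for using unequal weights. Consequently
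$$
\int_{\mathcal G}\mathsf Z(\bar u,e^{\bar u})\,\mathrm du\le3^M\int_{\mathcal U}\mathsf Z(u,e^u)\,\mathrm du .
$$
The last integral is the normalizing constant in (3.5), so
$$
\Pi\Big(\mathbf 1_{\mathcal G}\exp\Big\{\frac{2\kappa}9|G\circ\sigma-G|^2-4Nd\gamma_M\Big\}\Big)\le6^M .
$$
Discard the terms with $k>M-d$ and apply Proposition 3.2. ∎

## 5. Passing to individual components

*Proof of Theorem 1.2.* Take $M=\lceil(R+2)m\rceil$. By (2.5) with $R+3$ in place of $R$, we have $\lambda_M\ge c_R\delta^{-2}\ge1$ with probability tending to one. Apply Markov's inequality to Proposition 4.3 and take a union bound over $d\le m$. Outside a further event of probability $me^{-m}$,
$$
\frac{N\delta^2}{36s^2}\sum_{k\le Rm}\big(\phi_{k+d}(t)-\phi_k(t)\big)^2\le\frac{4N\delta^2d}{c_R}+M\log6+2m
$$
for all these $d$. Rearranging proves the theorem. ∎

*Proof of Theorem 1.1.* First fix $s>0$ and abbreviate $\phi_k=\phi_k(s\delta^{-1/2})$. Divide $(0,R]$ into intervals of equal length $\theta<1$, and group the ranks $k$ according to the interval containing $k/m$. If $\bar\phi_I$ is the mean over a group $I$, then
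$$
\sum_{k\in I}(\phi_k-\bar\phi_I)^2=\frac1{|I|}\sum_{j<k,\ j,k\in I}(\phi_j-\phi_k)^2 .
$$
By Theorem 1.2, the sum over all groups is at most $C_Rs^2m(\theta+o(1))$, with probability tending to one. By Theorem 1.3, each $\bar\phi_I$ converges to the average of $\Phi_r(s)$ over the corresponding interval. The function $r\mapsto\Phi_r(s)$ extends continuously to $[0,R]$, with $\Phi_0=1$. Letting $N\to\infty$ and then $\theta\to0$, and using boundedness, we get
$$
\frac1m\sum_{k\le Rm}\mathbb E\big|\phi_k(s\delta^{-1/2})-\Phi_{k/m}(s)\big|\to0.\tag{5.1}
$$

It remains to make this uniform in $s$. A real characteristic function $\phi$ satisfies $|\phi(s+v)-\phi(s)|^2\le2(1-\phi(v))$. Also $1-\Phi_r(v)\le\omega_R^2v^2/2$ for $r\le R$. Put
$$
e_k=\int_0^{S+1}\big|\phi_k(s\delta^{-1/2})-\Phi_{k/m}(s)\big|\,\mathrm ds .
$$
Comparing each function with its average over $[s,s+\eta]$, for $0<\eta\le1$, bounds the supremum in the theorem by $C_R\eta+e_k/\eta+(2e_k/\eta)^{1/2}$. By (5.1) and dominated convergence, $m^{-1}\sum_{k\le Rm}\mathbb Ee_k\to0$. Let $N\to\infty$ and then $\eta\to0$. ∎

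*Proof of Corollary 1.4.* Put $M=\lceil Rm\rceil$. Given $X$, the eigenvectors and the ranks, the processes are jointly Gaussian. The covariance of $Z_j(t)$ and $Z_k(0)$ is $(e^{tB})_{jk}$ for $t\ge0$. Theorem 1.1 gives the limits of the autocorrelations. Since $e^{tB}$ is a contraction, $\sum_{j,k\le M}(e^{tB})_{jk}^2\le M$. The cross-correlation at two independently chosen ranks therefore has mean square $O(1/m)$. This proves (1).

The conditional variance of $Z_k(t)$ given $X$ and $Y_0$ is $v_k^{\mathsf T}Q_tv_k/\lambda_k$. For $t\le L/\delta$, its average over $k\le M$ is at most $\operatorname{Tr}\widehat Q_{L/\delta}/(M\delta^2\lambda_M)$. By Lemma 2.1 and (2.5), this is at most $C_RD_1(L,0)$ with probability tending to one. Since $D_1(L,0)\to0$ as $L\to0$, (2) follows. ∎

## Appendix A. The reference partition function

**Proposition A.1.** *Assume (1.2) and let $\xi$ be Gaussian. Then*
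$$
\mathbb E\big[\mathcal D^{-1};\ \max_i\Re z_i\le a-N^{-7}\big]\le\exp\big(C\delta^{-1/2}\log^2N+N\delta^2\big).
$$

We express the expectation as a coefficient of a Fredholm Pfaffian. After the Ginibre normalization is factored out, only $O(\delta^{-1/2}\log N)$ directions contribute appreciably.

### A.1. Pfaffian formulas

Let $\mathbb E_l$ refer to an $l\times l$ matrix with independent real $\mathcal N(0,1/N)$ entries. By [8, 16], its eigenvalues have law $\mathcal Z_l^{-1}|\Delta(z)|\,\mathrm d\mathfrak m_l$, where
$$
\Delta(z)=\prod_{i<j}(z_j-z_i),\qquad\mathcal Z_l=(2/N)^{l(l+1)/4}\prod_{j=1}^l\Gamma(j/2).
$$
The measure $\mathfrak m_l$ is a sum over $l_1+2l_2=l$ of product measures, with factor $1/(l_1!\,l_2!)$. Each of $l_1$ real points has weight $e^{-Nx^2/2}\,\mathrm dx$. Each of $l_2$ pairs $x\pm iv$, $v>0$, has weight $2e^{-N(x^2-v^2)}\operatorname{erfc}(\sqrt{2N}\,v)\,\mathrm dx\,\mathrm dv$.

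Write $(f\wedge g)(z,z')=f(z)g(z')-g(z)f(z')$, and define the skew bilinear form $\langle f,g\rangle=\int(f\wedge g)\,(|\Delta|/\Delta)\,\mathrm d\mathfrak m_2$. For even $n$ we use three identities. The first is de Bruijn's formula for this ensemble [19, 20]:
$$
\int\det[f_i(z_j)]\,\frac{|\Delta|}\Delta\,\mathrm d\mathfrak m_n=\operatorname{Pf}[\langle f_i,f_j\rangle].\tag{A.1}
$$
The other two are Schur's identity and the minor summation formula [18, 21]:
$$
\operatorname{Pf}\Big[\frac{\zeta_j-\zeta_i}{1-\zeta_i\zeta_j}\Big]=\prod_{i<j}\frac{\zeta_j-\zeta_i}{1-\zeta_i\zeta_j},\qquad
\Big(\sum_{|I|\text{ even}}t^{|I|/2}\operatorname{Pf}\Sigma_I\operatorname{Pf}\mathsf A_I\Big)^2=\det(1-t\Sigma\mathsf A),\tag{A.2}
$$
where $\Sigma$ and $\mathsf A$ are any skew-symmetric matrices of the same size.

Let $\mathcal H=L^2(\mathfrak w)$, where $\mathfrak w$ is the sum of $e^{-N|z|^2}\mathrm d^2z$ on $\mathbb C$ and $(1+x^2)e^{-Nx^2}\mathrm dx$ on $\mathbb R$. Cauchy–Schwarz and $\operatorname{erfc}(v)\le e^{-v^2}$ give $|\langle f,g\rangle|\le C\|f\|\|g\|$.

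Call an operator *moderate* if its norm is at most $N^C$. Call it *thin* if it is moderate and, for every fixed $D$, lies within $N^{-D}$ in trace norm of an operator of rank $O_D(\delta^{-1/2}\log N)$. Thinness is preserved by sums, transposes and products with moderate operators. For thin $T$, the bound $|\det(1+T)|\le\prod_j(1+s_j(T))$ gives
$$
|\det(1+T)|\le\exp(C\delta^{-1/2}\log^2N).\tag{A.3}
$$

### A.2. Even dimension

Recall that $n\in\{N,N+1\}$ is even. Put $\Omega=\{\Re z\le a-N^{-9}\}$.

**Lemma A.2.** $\ \mathbb E_n[\mathcal D_0^{-1};\ \text{all }z_i\in\Omega]\le\exp(C\delta^{-1/2}\log^2N)$.

*Proof.* *The generating function.* For $k\ge0$ let $\psi_{2k}=\zeta^{2k}(1+\zeta)$ and $\psi_{2k+1}=\zeta^{2k+1}/(1-\zeta)$. Summing a geometric series,
$$
\sum_{k\ge0}\psi_{2k}\wedge\psi_{2k+1}=\frac{\zeta'-\zeta}{(1-\zeta\zeta')(1-\zeta)(1-\zeta')}.
$$
Put $g_i=\mathbf 1_\Omega h^{n-1}\psi_i$. By (3.2), $\sum\|g_i\|^2<\infty$. Define a kernel and a trace class operator on $\mathcal H$ by
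$$
S=(2a)^{n-1}\sum_{k\ge0}g_{2k}\wedge g_{2k+1},\qquad(Tf)(z)=\langle f,S(z,\cdot)\rangle .
$$
Schur's identity and (3.2) give $\operatorname{Pf}[S(z_i,z_j)]=\Delta(z)/\mathcal D_0$ on $\Omega^n$.

Expand this Pfaffian as a sum of determinants $\det[g_i(z_j)]_{i\in I}$, over unions $I$ of $n/2$ pairs $\{2k,2k+1\}$. Then apply (A.1) and (A.2), first to finite sums and then in the trace norm limit. It follows that $\mathcal Z_n$ times the required expectation is the coefficient of $t^{n/2}$ in an entire function whose square is $\det(1+tT)$. By Cauchy's estimate and (A.3), it suffices to prove that
$$
|\det(1+tT)|=|t|^n\mathcal Z_n^2\,|\det(1+T')|\quad\text{with $T'$ thin, uniformly on }|t|=(2a)^{n-1}e^N.\tag{A.4}
$$

*The polynomial subspace.* Identify the polynomials of degree less than $n$ with $\mathbb C^n$ through the basis $e_j=(N^{j+1}/(\pi j!))^{1/2}z^j$. Let $\mathsf U_0$ be their inclusion in $\mathcal H$. We have $\sum_{j<n}|e_j|^2\le Ne^{N|z|^2}$ everywhere, and
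$$
\sum_{j<n}|e_j(z)|^2\le Ne^N|z|^{2n-2}\quad(|z|\ge1),\qquad
e^N|z|^{2N}e^{-N|z|^2}\le e^{-N(|z|-1)^2}\quad(z\in\mathbb C).\tag{A.5}
$$
Thus $\mathsf U_0$ is moderate. Since $N\delta^2\ge N^{2\varepsilon}$, the operator $\mathbf 1_{\Omega^c}\mathsf U_0$ has trace norm smaller than every power of $N$. The function
$$
\beta(z)=\mathbf 1_\Omega\,\frac{e^{N/2}z^n}{2(a-z)}
$$
satisfies $\|\beta\|\le N^C$.

Let $\mathsf A=[\langle e_i,e_j\rangle]_{i,j<n}$. For entries of unit variance and the monomial basis, the inverse of this matrix is tridiagonal, with off-diagonal entries $\pm1/(2\sqrt{2\pi}\,j!)$ for $0\le j\le n-2$ [20, Eq. (55)]. After rescaling, the entries of $\mathsf A^{-1}$ are at most $N^C$. Hence $\mathsf A^{-1}$ is moderate.

*The first $n$ functions.* For $i<n$, let $\tilde\psi_i$ be the Taylor polynomial of $\psi_i$ of degree $n-1$, and put $q_i=h^{n-1}\tilde\psi_i(\zeta)$. The $q_i$ form a basis of the polynomials in $z$ of degree less than $n$. We have $\tilde\psi_{2k}=\psi_{2k}$ and $\tilde\psi_{2k+1}=\psi_{2k+1}-\zeta^n/(1-\zeta)$. Evaluating at $\zeta=-1$ shows that the coefficient of $z^{n-1}$ is $0$ in $q_{2k}$ and $(2a)^{1-n}$ in $q_{2k+1}$. Hence $g_i=\mathsf Uq_i$ for $i<n$, where
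$$
\mathsf Uq=\mathbf 1_\Omega q+e^{-N/2}\,([z^{n-1}]q)\,\beta .
$$
By (A.5), the second term is a moderate operator of rank one. So $\mathsf U-\mathsf U_0$ is thin.

Let $\mathsf C$ convert coordinates in the basis $(e_j)$ to coordinates in the basis $(q_i)$. Let $\mathsf J$ be block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Set
$$
\Sigma=(2a)^{n-1}\mathsf C^{-1}\mathsf J\mathsf C^{-\mathsf T},\qquad(\mathsf Vf)_j=\langle f,\mathsf Ue_j\rangle,\qquad(\mathsf V_0f)_j=\langle f,e_j\rangle .
$$
Then $T=\mathsf U\Sigma\mathsf V+T_1$, where $T_1$ comes from the terms $k\ge n/2$ of $S$. The difference $\mathsf V-\mathsf V_0$ is thin.

The $\tilde\psi_i$ are unitriangular combinations of the monomials in $\zeta$. By (3.2), $(2a)^{n(n-1)/2}\det[q_i(z_j)]=\Delta(z)$. Thus (A.1) gives $\det\Sigma\,\det\mathsf A=\mathcal Z_n^2$.

Taking a Schur complement,
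$$
\det(1+tT)=\det(t\Sigma)\,\det\mathbb M,\qquad
\mathbb M=\begin{pmatrix}1+tT_1&\mathsf U\\-\mathsf V&(t\Sigma)^{-1}\end{pmatrix}.
$$
Compare $\mathbb M$ with $\mathbb M_0=\left(\begin{smallmatrix}1&\mathsf U_0\\-\mathsf V_0&0\end{smallmatrix}\right)$. Since $\mathsf V_0\mathsf U_0=\mathsf A^{\mathsf T}$, we have $\det\mathbb M_0=\det\mathsf A$, and $\mathbb M_0^{-1}$ is moderate. Therefore (A.4) holds with $T'=\mathbb M_0^{-1}(\mathbb M-\mathbb M_0)$, once we show that $(t\Sigma)^{-1}$ and $tT_1$ are thin.

*A conformal map.* Put
$$
b=a-\sqrt{a^2-1}\le1-c\sqrt\delta,\qquad y(z)=\frac{z-b}{b^{-1}-z}.
$$
This map sends $\{|z|\ge1\}$ onto $\{|y|\ge b\}$, with infinity included, and the line $\Re z=a$ to the unit circle. Direct calculation gives
$$
\frac{y'-y}{1-yy'}=\frac{z'-z}{2a-z-z'},\qquad
1-|y|^2=\frac{2(b^{-1}-b)(a-\Re z)}{|b^{-1}-z|^2}.\tag{A.6}
$$

*Thinness of $(t\Sigma)^{-1}$.* It suffices to show that $e^{-N/2}(2a)^{1-n}\mathsf C$ is thin. Let $q$ be a polynomial with unit coordinate vector in the basis $(e_j)$. By (A.5), $F=e^{-N/2}q/z^{n-1}$ is analytic and bounded by $\sqrt N$ on $\{|z|\ge1\}$, including infinity. Hence
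$$
F=\sum_{j\ge0}F_j\,(b/y)^j,\qquad|F_j|\le\sqrt N .
$$
Keeping the first $r$ terms is an operation of rank at most $r$. On $\Re z=a$, which is the circle $|\zeta|=1$, its error is at most $\sqrt N\,b^r/(1-b)$.

The coefficients $c_i$ of the polynomial $e^{-N/2}(2a)^{1-n}q/h^{n-1}=\zeta^{n-1}F$ in $\zeta$ are Fourier coefficients on this circle. Its coordinate along $\tilde\psi_{2k+1}$ is $c_{2k+1}-c_{2k}$. Its coordinate along $\tilde\psi_{2k}$ is $c_{2k}-\sum_{j<k}(c_{2j+1}-c_{2j})$. These operations are moderate, so taking $r=O_D(\delta^{-1/2}\log N)$ proves thinness.

*Thinness of $tT_1$.* By (3.2) and (A.6), the kernel defining $tT_1$ is
$$
\frac t{|t|}\,\beta(z)\beta(z')\frac{y'-y}{1-yy'}=\frac t{|t|}\sum_{j\ge0}(\beta y^j)\wedge(\beta y^{j+1}).
$$
The terms with $j\ge r$ have total trace norm at most
$$
C\int|\beta|^2\frac{|y|^{2r}}{1-|y|^2}\,\mathrm d\mathfrak w.\tag{A.7}
$$
If $|z|\le1+\delta/2$, then $|a-z|^2\le2a(a-\Re z)$ and $(b^{-1}-a)^2\le6(a-\Re z)$. Thus (A.6) gives $1-|y|^2\ge c\sqrt\delta$ there. On the rest of $\Omega$ it gives $1-|y|^2\ge N^{-C}(1+|z|)^{-2}$. By (A.5), the integral (A.7) is at most $N^C(e^{-cr\sqrt\delta}+e^{-cN\delta^2})$. So $tT_1$ is thin, which proves (A.4). ∎

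### A.3. Odd dimension

*Proof of Proposition A.1.* If $N$ is even, then $\mathcal D=\mathcal D_0$ and Lemma A.2 applies.

If $N$ is odd, take a configuration with $\Re z_j\le a-N^{-7}$ and add one real point $z\in[a-2N^{-9},a-N^{-9}]$. By (3.2) and (3.3), the value of $|\Delta|/\mathcal D_0$ for the enlarged configuration equals the value of $|\Delta|/\mathcal D$ for the original one, multiplied by
$$
\frac{(2a-z)^N}{1-\zeta}\prod_{j\le N}\Big|\frac{z-z_j}{2a-z-z_j}\Big|\ \ge\ a^N(1-4N^{-2})^N\ \ge\ \frac{a^N}2 .
$$
The added point has weight at least $e^{-Na^2/2}$, and $a^Ne^{-Na^2/2}\ge e^{-N/2-N\delta^2}$. It is the only point in its interval, so no configuration is counted twice. Hence
$$
\mathbb E_N\big[\mathcal D^{-1};\ \max\Re z_j\le a-N^{-7}\big]\le2N^9e^{N/2+N\delta^2}\,\frac{\mathcal Z_{N+1}}{\mathcal Z_N}\,\mathbb E_{N+1}\big[\mathcal D_0^{-1};\ \text{all }z_i\in\Omega\big].
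$$
Stirling's formula gives $\mathcal Z_{N+1}/\mathcal Z_N=(2/N)^{(N+1)/2}\Gamma(\frac{N+1}2)\le Ce^{-N/2}$. Lemma A.2 completes the proof. ∎
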